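\documentclass[final]{siamltex}
\usepackage{amsmath, amssymb, amsfonts}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Esce}{E_{\mathrm{sce}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vs}{v^{\mathrm{s}}}
\newcommand{\vl}{v^{\mathrm{l}}}
\newcommand{\ve}{\varepsilon}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{The sharp convergence exponent for semidefinite relaxations of strictly correlated electrons on the three-dimensional Coulomb lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoo, Lin, Lindsey and Ying relax the strictly correlated electron functional of a model with $L$ sites by keeping its 2- or 3-marginals and one semidefinite constraint of size $2L\times 2L$. We determine, up to logarithmic factors, how much can be gained by going further. Our setting is the Coulomb interaction on a cube in $\Z^3$, and the error is the worst case over densities. With $k$-marginals and the same semidefinite constraint, the error per site is at most $Ck^{-1/2}(\log k)^{3/2}$, uniformly in $L$. On every cube of side at least $C\sqrt{k}\log k$ it is at least $ck^{-1/2}(\log k)^{-3}$, even for the full Lasserre relaxation of level $k$. Using a recent theorem of Pelleriti and Pokutta, we extend this lower bound to every semidefinite program of size at most $e^k$ in which the density enters through affine constraints. The best error per site achievable by such programs in polynomial size is therefore $(\log L)^{-1/2}$, up to powers of $\log\log L$. The upper bound rests on a screening estimate for ground states in arbitrary external potentials. The lower bounds rest on a simulation of any graph of bounded degree by ladders of alternating charges.
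\end{abstract}

\section{Introduction}

Kohn--Sham density functional theory needs an approximation to the interaction energy of electrons with a given density. When the repulsion is strong, a natural choice is the least interaction energy compatible with that density, the strictly correlated electron (SCE) functional \cite{SPL}. Khoo, Lin, Lindsey and Ying \cite{KLLY} observed that on a lattice this functional is a multi-marginal optimal transport (MMOT) problem with binary marginals. They approximated it from below by semidefinite programs (SDPs) in the 2-marginals and the 3-marginals. In their experiments both were accurate, and the second improved on the first.

In this paper we ask how fast this improvement continues, and whether a different SDP could improve faster. We treat the Coulomb interaction in three dimensions. Let $\Lambda=\{1,\dots,n\}^3$ and $L=n^3$. For $s\in\{0,1\}^\Lambda$ and $\rho\in[0,1]^\Lambda$ put
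\begin{equation}\label{eq:sce}
\cC(s)=\sum_{p\neq q}\frac{s_ps_q}{|p-q|},\qquad
\Esce[\rho]=\min\bigl\{\EE_\mu\,\cC(s)\ :\ \EE_\mu s=\rho\bigr\},
\end{equation}
where $\mu$ ranges over probability measures on $\{0,1\}^\Lambda$. Let $E^{(k)}[\rho]$ be the relaxation that keeps all marginals on at most $k$ sites, together with the $2L\times2L$ semidefinite constraint of \cite{KLLY}.

The quantity of physical interest is the error per site. It is not obvious that this tends to zero with $k$ uniformly in $L$. The interaction is not summable, $\Esce$ can be of order $L^{5/3}$, and without the semidefinite constraint the error per site diverges with $L$ for every fixed $k$ (Remark~\ref{rem:lp}).

\vspace{1mm}\noindent\textbf{Contribution:}

We prove that, for $k\ge2$ and $n\ge C\sqrt k\log k$,
\begin{equation}\label{eq:main}
\frac{c}{\sqrt k\,(\log k)^{3}}\ \le\ \sup_{\rho\in[0,1]^\Lambda}\frac{\Esce[\rho]-E^{(k)}[\rho]}{L}\ \le\ \frac{C(\log k)^{3/2}}{\sqrt k}.
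\end{equation}
The upper bound holds for all $n$, and it is achieved by an SDP of size $O(L2^k)$ (Theorem~\ref{thm:upper}). Its exponent is better than the surface-to-volume ratio $k^{-1/3}$ of a cluster of $k$ sites. The main step shows that ground states can be screened by an arbitrary mass term $0\le W\le1$ at a cost $C\int W$. The semidefinite constraint allows the relaxation to use this screening.

The lower bound holds even for the Lasserre relaxation of level $k$ (Theorem~\ref{thm:lasserre}). It also holds for every SDP of size at most $e^k$ in which $\rho$ enters through affine constraints (Theorem~\ref{thm:sdp}). This extension uses a theorem of Pelleriti and Pokutta \cite{PP}, on which \eqref{eq:main} does not depend. Thus, among such SDPs of polynomial size, local marginals and the one semidefinite constraint of \cite{KLLY} are optimal up to powers of $\log\log L$.

In the experiments of \cite{KLLY}, the error due to relaxation was dominated by the error of the Kohn--Sham SCE model. For the Coulomb lattice with interaction strength $U$ and bounded hopping, we show that the reverse happens for some external potentials once $U\ge C\sqrt k(\log k)^3$, on cubes as in \eqref{eq:main} (Corollary~\ref{cor:ks}).

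\vspace{1mm}\noindent\textbf{Related work:}

The relaxations of \cite{KLLY} follow the first-quantized ones of \cite{FMPCK,KY}, and they were extended to clusters and to quantum marginals in \cite{LL}. These methods give lower bounds for the energy, whose accuracy has mostly been assessed numerically. For local Hamiltonians, guarantees for related relaxations appear in \cite{Eisert,LRB}. For general pair interactions, correlation rounding \cite{JKR} gives bounds in terms of the Frobenius norm of the couplings, which for the Coulomb kernel are not of order $L$ at fixed $k$. We are not aware of an earlier determination of the convergence exponent for the Coulomb interaction.

Coulomb systems are usually localized by the methods of Conlon, Lieb and Yau \cite{CLY} or Graf and Schenker \cite{GS}; see \cite{LLS} for the SCE functional. The Graf--Schenker inequality decouples cells of diameter $\ell$ at a cost of order $1/\ell$ per particle, which corresponds to the exponent $1/3$ if each cell is one cluster. The passage to a Yukawa kernel is already in \cite{CLY}. Our bound on the potential of a ground state combines single-site stability, as in \cite{ES}, with a maximum principle argument of the kind used in \cite{LRY}. We also use Agmon's weighted estimate \cite{Agmon}, nested dissection \cite{George}, Baker's shifting argument \cite{Baker}, and the junction tree construction \cite{WJ}.

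On the negative side, Altschuler and Boix-Adser\`a \cite{AB} proved NP-hardness of MMOT for the Coulomb--Buckingham cost. Navarro and Emmerich \cite{NE} proved NP-hardness of minimizing the Coulomb energy over subsets of prescribed sites. Their gadgets are polynomially small compared with their spacing, and their result concerns inverse-polynomial accuracy. A sharp exponent requires a simulation that loses only logarithmic factors in volume and a constant factor in energy. Encoding graphs in lattice spin systems goes back to Barahona \cite{Barahona}, and Marx \cite{Marx} used geometric embeddings to prove conditional optimality of approximation schemes. The combinatorial hardness that we embed is not ours. It is due to Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck} for the Lasserre hierarchy, and to \cite{PP}, following \cite{LRS,KL}, for general SDPs.

\vspace{1mm}\noindent\textbf{Organization:}
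Section~\ref{sec:prelim} defines the relaxations. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:sim} shows that the Coulomb lattice simulates the SCE functional of any graph of bounded degree, and Section~\ref{sec:lower} deduces the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Relaxations of the SCE functional}\label{sec:prelim}

We identify functions on $\{0,1\}^\Lambda$ with multilinear polynomials. The letters $C,c$ denote positive constants, which are absolute unless we say otherwise. By linear programming duality,
\begin{equation}\label{eq:dual}
\Esce[\rho]=\max_{w\in\R^\Lambda}\Bigl\{\min_{s}\bigl[\cC(s)+w\cdot s\bigr]-w\cdot\rho\Bigr\}.
\end{equation}

The variables of the \emph{$k$-marginal SDP} are probability measures $\mu_A$ on $\{0,1\}^A$ for $|A|\le k$. They must agree on intersections and satisfy $\mu_p=(1-\rho_p,\rho_p)$. The matrix $M$ with blocks $M_{pp}=\mathrm{diag}(\mu_p)$ and $M_{pq}=\mu_{pq}$ must be positive semidefinite. Such a family defines a linear functional $\pE$ on polynomials of degree at most $k$, and $M\succeq0$ says exactly that $\pE f^2\ge0$ for all affine $f$. The minimum of $\pE\,\cC$ is $E^{(k)}[\rho]$. The cases $k=2,3$ are the programs of \cite{KLLY}.

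A \emph{pseudoexpectation of degree $2k$} is a linear functional $\pE$ on polynomials of degree at most $2k$, with $\pE1=1$ and $\pE f^2\ge0$ whenever $\deg f\le k$. The Lasserre relaxation \cite{Lasserre} minimizes $\pE\,\cC$ over those with $\pE s=\rho$. We call its value $E^{\mathrm{las}}_k[\rho]$. A nonnegative function of $k$ sites is the square of a function of the same sites, so
\[
E^{(k)}[\rho]\le E_k^{\mathrm{las}}[\rho]\le\Esce[\rho].
\]

Finally, a \emph{semidefinite approximation of size $r$} is any function of the form
\begin{equation}\label{eq:general}
F[\rho]=\inf\{\mathsf t(y)\ :\ \mathcal A(y)\succeq0,\ \mathsf r(y)=\rho\}.
\end{equation}
Here $y$ ranges over an affine space, the maps $\mathsf t,\mathsf r,\mathcal A$ are affine, and $\mathcal A(y)$ is a symmetric $r\times r$ matrix. Equations are free, and each scalar inequality adds one to the size. The \emph{error per site} of $F$ is $L^{-1}\sup_{\rho\in[0,1]^\Lambda}|F[\rho]-\Esce[\rho]|$. We do not require $F$ to be a lower bound or to involve marginals.

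Following Onsager \cite{Onsager}, let $\beta_p$ be the uniform probability density on the ball $B_p$ of radius $1/2$ around $p$, and set
\[
V_{pq}=\iint\frac{\beta_p(x)\beta_q(y)}{|x-y|}\,dx\,dy .
\]
Then $V\succeq0$ and $V_{pp}=V_0:=12/5$. By Newton's theorem, $V_{pq}=|p-q|^{-1}$ for $p\ne q$. Hence $\cC(s)=s^\top Vs-V_0\sum_ps_p$, and the semidefinite constraint gives
\begin{equation}\label{eq:onsager}
\rho^\top V\rho-V_0L\ \le\ \pE\,\cC,\qquad\text{while}\qquad \Esce[\rho]\le\rho^\top V\rho .
\end{equation}
The second inequality comes from the product measure. In particular, the error per site of $E^{(2)}$ is at most $V_0$.

\begin{remark}\label{rem:lp}
The semidefinite constraint cannot be omitted. Take $\rho\equiv1/2$, and let $\mu_A$ be the law of $|A|$ draws without replacement from an urn with $k$ ones and $k$ zeros. These measures are consistent, and each pair of sites has covariance $-1/(8k-4)$. Since $\sum_{p\ne q}|p-q|^{-1}\ge cL^{5/3}$ for $n\ge2$, \eqref{eq:onsager} shows that the resulting linear program has error per site at least $cL^{2/3}/k-V_0$.
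\end{remark}

\section{Upper bound via screening}\label{sec:upper}

We will replace the Coulomb kernel by a smaller kernel that hardly crosses a prescribed system of walls. The relaxation is almost exact for that kernel, because it can hold the joint law of the sites in the walls.

\subsection{Screened problem}

Fix $w\in\R^\Lambda$. Let $\bar s$ minimize the convex function $x^\top Vx+(w-V_0\mathbf 1)\cdot x$ over $[0,1]^\Lambda$, and let $g$ be its gradient at $\bar s$. On $\{0,1\}^\Lambda$ we then have
\begin{equation}\label{eq:H0}
\cC(s)+w\cdot s=\mathrm{const}+H_0(s),\qquad H_0(s):=(s-\bar s)^\top V(s-\bar s)+g\cdot(s-\bar s).
\end{equation}
By optimality, $g_p\ge0$ if $\bar s_p<1$, and $g_p\le0$ if $\bar s_p>0$.

Let $W:\R^3\to[0,1]$ be measurable with compact support. For bounded, compactly supported $f$, let $G_Wf\in\dot H^1(\R^3)$ be the solution $\phi$ of $(-\Delta+W)\phi=4\pi f$. It is the Newton potential of $f-W\phi/4\pi$, so it is continuous and vanishes at infinity. Moreover,
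\begin{equation}\label{eq:var}
\langle f,G_Wf\rangle=\max_{u\in\dot H^1}\Bigl\{2\int fu-\frac1{4\pi}\int\bigl(|\nabla u|^2+Wu^2\bigr)\Bigr\}.
\end{equation}
Put $V^W_{pq}=\langle\beta_p,G_W\beta_q\rangle$, and let $H_W$ be $H_0$ with $V$ replaced by $V^W$. By \eqref{eq:var},
\begin{equation}\label{eq:order}
0\preceq V^W\preceq V .
\end{equation}
The next lemma holds with a constant independent of $\Lambda$, $w$ and $W$.

\begin{lemma}\label{lem:potential}
Let $s$ minimize $H_W$ over $\{0,1\}^\Lambda$, and let $f=\sum_p(s_p-\bar s_p)\beta_p$. Then $\phi=G_Wf$ satisfies $\|\phi\|_\infty\le C$.
\end{lemma}
\begin{proof}
Suppose that $\Phi=\max\phi>0$. Where $\phi>0$, the function $\phi$ is subharmonic outside the closed balls $\overline B_p$ with $s_p>\bar s_p$. If the set $\{\phi=\Phi\}$ missed all these balls, it would be open as well as compact, which is impossible. So $\phi(x_0)=\Phi$ at a point $x_0\in\overline B_p$ with $s_p=1>\bar s_p$.

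Removing the electron at $p$ changes $H_W$ by $-2\langle\beta_p,\phi\rangle+V^W_{pp}-g_p$. This change is nonnegative and $g_p\ge0$, so
\begin{equation}\label{eq:stable}
\langle\beta_p,\phi\rangle\le V_0/2 .
\end{equation}

It remains to compare this average with $\Phi$. The function $u=\Phi-\phi$ is nonnegative, and $|4\pi f|\le24$. Hence
\[
(-\Delta+1)u=W\Phi+(1-W)u-4\pi f\ge-24 .
\]
It follows that $u+24=Y*\eta$ with $\eta\ge0$ bounded, where $Y(x)=e^{-|x|}/(4\pi|x|)$. Since $x_0\in\overline B_p$, we have $(\beta_p*Y)(y)\le CY(x_0-y)$ for all $y$. Integrating against $\eta$ gives
\[
\langle\beta_p,u\rangle+24\le C\bigl(u(x_0)+24\bigr)=24C .
\]
Together with \eqref{eq:stable}, this bounds $\Phi$. A negative minimum is treated in the same way, by adding an electron at a site with $s_p=0<\bar s_p$.
\end{proof}

\begin{proposition}\label{prop:screen}
With both minima taken over $\{0,1\}^\Lambda$,
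\[
\min H_0\le\min H_W+C\int W .
\]
\end{proposition}
\begin{proof}
For each $s$, the function $\tau\mapsto H_{\tau W}(s)$ is continuously differentiable on $[0,1]$. By the resolvent identity its derivative is $-\frac1{4\pi}\int W(G_{\tau W}f)^2$, where $f=\sum_p(s_p-\bar s_p)\beta_p$. The minimum of these finitely many functions is Lipschitz. At an interior point where it is differentiable, its derivative equals that of a minimizing $s$. By Lemma~\ref{lem:potential}, this derivative is at least $-C\int W$. Integrate over $\tau$.
\end{proof}

The screened kernel decays across regions where $W$ is positive.

\begin{lemma}\label{lem:agmon}
Let $F$ be Lipschitz on $\R^3$, with $|\nabla F|^2\le W$ almost everywhere. Then $|V^W_{pq}|\le Ce^{F(q)-F(p)}$.
\end{lemma}
\begin{proof}
Let $\phi=G_W\beta_q$ and $u=e^F\phi$. Note that $F$ is $1$-Lipschitz and constant outside a ball. Testing the equation for $\phi$ against $e^{2F}\phi$ gives
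\[
\int|\nabla u|^2\le\int\Bigl(|\nabla u|^2+(W-|\nabla F|^2)u^2\Bigr)=4\pi\int e^F\beta_q\,u .
\]
By Sobolev's inequality the right side is at most $Ce^{F(q)}\|\nabla u\|_2$, so $\|\nabla u\|_2\le Ce^{F(q)}$. For the same reason, $|V^W_{pq}|=|\int e^{-F}\beta_pu|\le Ce^{-F(p)}\|\nabla u\|_2$.
\end{proof}

\subsection{Error of the $k$-marginal SDP}

We now choose the walls. A thicker wall screens at a lower cost in Proposition~\ref{prop:screen}, but it contains more sites. Walls whose thickness triples each time their spacing halves keep both totals summable.

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $k\ge2$ and $\rho\in[0,1]^\Lambda$,
\[
0\le\Esce[\rho]-E^{(k)}[\rho]\le CL\,\frac{(\log k)^{3/2}}{\sqrt k}.
\]
The bound remains true if we keep only $M\succeq0$, the affine constraints on $M$, and the marginals on at most $L$ sets of at most $k$ sites, which depend only on $n$ and $k$. This smaller SDP has size at most $2L+L2^k$.
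\end{theorem}
\begin{proof}
By \eqref{eq:onsager} we may assume that $k$ is large. Put $\ell=c_1\sqrt{k/\log k}$, with $c_1$ a small constant, and put $\lambda=16\log\ell$. We must prove the bound $CL\lambda/\ell$.

\emph{Walls.} Let $R_j=2^{-j}\ell$ and $t_j=3^j\lambda$. Let $J\ge1$ be the first index with $t_J\ge R_J$. Then $6^J<6\ell/\lambda\le\ell$. For a shift $\zeta\in[0,\ell]^3$, call the half-open cells of the grid $\zeta+R_j\Z^3$ the cubes of level $j$. Let $S_j$ be the set of points within distance $t_j$ of their faces. Thus $S_J=\R^3$.

If $n\le t_J$, then $L\le 9R_{J-1}^2t_J\le C\lambda\ell^2\le k$. In that case the single marginal $\mu_\Lambda$ makes the relaxation exact. So assume that $n>t_J$. Let $\Omega$ be the $2n$-neighborhood of $\Lambda$, and set
\[
\overline W=\max_{0\le j\le J}9^{-j}\mathbf 1_{S_j},\qquad W=\overline W\mathbf 1_\Omega .
\]
For uniformly random $\zeta$, a given point lies in $S_j$ with probability at most $6t_j/R_j=6^{j+1}\lambda/\ell$. Since $\sum_j(6/9)^j<\infty$, we can fix $\zeta$ so that
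\begin{equation}\label{eq:cost}
\int W+|\Lambda\cap S_0|\le CL\lambda/\ell .
\end{equation}

\emph{Bags.} For a cube $Q$ of level $j<J$, define
\[
T(Q)=\Lambda\cap Q\cap S_{j+1},\qquad B(Q)=\bigcup_{Q'\supseteq Q}T(Q'),
\]
where $Q'$ ranges over $Q$ and its ancestors. We call $B(Q)$ a bag. We have $|T(Q)|\le CR_j^2t_{j+1}\le C\lambda\ell^2(3/4)^j$. Hence $|B(Q)|\le C\lambda\ell^2\le k$ if $c_1$ is small.

For a site $p$, let $Q_p$ be the largest cube with $p\in T(Q_p)$. It exists because $S_J=\R^3$. Then $p\in B(Q)$ exactly when $Q\subseteq Q_p$. Every nonempty bag is one of the $B(Q_p)$, so there are at most $L$ of them.

Given consistent marginals on the bags, descend through the cubes. On reaching $Q$, draw the sites with $Q_p=Q$ from $\mu_{B(Q)}$, conditioned on the values already drawn in the bag of the parent. This produces a probability measure $\mu$ on $\{0,1\}^\Lambda$ with the given marginal on every bag.

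\emph{Pairs in no common bag.} Let $\mathcal U$ be the set of such pairs of sites. We claim that
\begin{equation}\label{eq:uncovered}
\sum_{(p,q)\in\mathcal U}|V^W_{pq}|\le CL\lambda/\ell .
\end{equation}
Let $d(x,y)$ be the infimum of $\int\overline W^{1/2}$ along polygonal paths from $x$ to $y$, so that $d(x,y)\ge3^{-J}|x-y|$. Put $d_{\max}=2n3^{-J}$. The function $F=\min\{d(\cdot,q),d_{\max}\}$ is constant outside $\Omega$, and $|\nabla F|^2\le W$ almost everywhere. Lemma~\ref{lem:agmon} gives
\[
|V^W_{pq}|\le Ce^{-\min\{d(p,q),\,d_{\max}\}} .
\]
Note that $d_{\max}\ge\lambda$ and $d_{\max}\ge3^{-J}|p-q|$. The pairs with $d(p,q)\ge\lambda/2$ therefore contribute at most
\[
C\sum_{p,q}e^{-\lambda/4-3^{-J}|p-q|/2}\le CL\,\ell^{-4}\,27^J\le CL/\ell .
\]

Now let $d(p,q)<\lambda/2$. If $p$ and $q$ lie in different cubes of level $j$, then both lie in $S_j$. Otherwise every path between them would spend length $t_j$ in $S_j$, at a cost of at least $3^{-j}t_j=\lambda$. Suppose that $p$ and $q$ lie in the same cube of level $0$, and let $Q$ be the smallest cube of level less than $J$ that contains both. The preceding observation, or $S_J=\R^3$, shows that $p,q\in T(Q)$. So $(p,q)\notin\mathcal U$.

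Suppose instead that they lie in different cubes of level $0$. Then $q$ is within $\lambda/2$ of a face of level $0$, so $\overline W=1$ on the ball of radius $\lambda/2$ around $q$. Hence $d(p,q)\ge|p-q|$. These pairs contribute at most $C|\Lambda\cap S_0|$, and \eqref{eq:uncovered} follows from \eqref{eq:cost}.

\emph{Comparison of energies.} Let $w$ be optimal in \eqref{eq:dual}, and let $\pE$ be feasible for the smaller SDP. By Cauchy--Schwarz, the product $(s_p-\bar s_p)(s_q-\bar s_q)$ has mean in $[-1,1]$ under both $\pE$ and $\mu$. The two means agree unless $(p,q)\in\mathcal U$. By \eqref{eq:order}, $H_0-H_W$ is a sum of squares of affine functions. Therefore
\[
\pE H_0\ \ge\ \pE H_W\ \ge\ \EE_\mu H_W-CL\lambda/\ell\ \ge\ \min H_0-C'L\lambda/\ell ,
\]
where the last step uses Proposition~\ref{prop:screen} and \eqref{eq:cost}. By \eqref{eq:H0} and \eqref{eq:dual}, this says that $\pE\,\cC\ge\Esce[\rho]-C'L\lambda/\ell$.
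\end{proof}

\section{Simulating a graph on the Coulomb lattice}\label{sec:sim}

For a graph $G$ on $\{1,\dots,\nu\}$, let
\[
e_G(y)=\sum_{ij\in E(G)}y_iy_j,\qquad E_G[x]=\min\{\EE\,e_G(y)\ :\ \EE y=x\},
\]
where the minimum is over random $y\in\{0,1\}^\nu$. Thus $E_G$ is the SCE functional of $G$. We show that it appears on an affine slice of the Coulomb functional, up to an affine term and a small error.

\begin{proposition}\label{prop:sim}
Fix $d\ge2$ and $\delta>0$. There are constants $\gamma,C_0,\nu_0>0$ with the following property. Let $G$ have $\nu\ge\nu_0$ vertices and degrees at most $d$, and let $n\ge n_0:=C_0\sqrt\nu\log\nu$. Then there are a number $\Gamma\ge\gamma L/n_0^3$, an affine function $A$, and an affine map $\varrho:[0,1]^\nu\to[0,1]^\Lambda$ such that:
\begin{enumerate}
\item[(a)] each coordinate of $\varrho(x)$ is $0$, $x_i$ or $1-x_i$, and their sum is an integer independent of $x$;
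\item[(b)] $\Esce[\varrho(x)]\ge A(x)+\Gamma\,(E_G[x]-\delta\nu)$ for all $x\in[0,1]^\nu$;
\item[(c)] $\pE\,\cC(\varrho(x))\le\pE\,[A(x)+\Gamma\,(e_G(x)+\delta\nu)]$ for every pseudoexpectation of degree $2$ on $\{0,1\}^\nu$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section. Each bit is carried by a straight ladder of alternating charges, and two bits interact where their ladders pass each other at right angles. We use ladders because a single alternating chain leaves an effective charge at each end, whereas a ladder leaves only a dipole.

\subsection{Layout}

We begin with an orthogonal drawing in the style of \cite{ESW}.

\begin{lemma}\label{lem:layout}
Let $G'$ be obtained from $G$ by replacing every edge with a path of nine edges. Then $G'$ is the intersection graph of a family of axis-parallel segments with integer endpoints, contained in a cube of side $C_d\sqrt\nu$, in which any two intersecting segments are perpendicular.
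\end{lemma}
\begin{proof}
Assign to the vertices distinct points $(X_i,Y_i)$ of a $\lceil\sqrt\nu\rceil\times\lceil\sqrt\nu\rceil$ array in $(2d+2)\Z\times4\Z$. Represent vertex $i$ by the segment from $(X_i,Y_i,0)$ to $(X_i+2d,Y_i,0)$. Call its lattice points with even first coordinate ports. Orient the edges, and give each end of each edge its own port. Route the edge from $(X,Y,0)$ to $(X',Y',0)$ along the eight segments
\begin{multline*}
(X,Y,0)\to(X,Y+2,0)\to(X,Y+2,Z)\to(X,Y+3,Z)\to(X'+1,Y+3,Z)\\
\to(X'+1,Y+3,Z+1)\to(X'+1,Y',Z+1)\to(X',Y',Z+1)\to(X',Y',0).
\end{multline*}
The even height $Z\ge2$ is chosen greedily, so that edges with the same $Y$ or the same $X'$ get different heights. This needs $Z\le C_d\sqrt\nu$.

By parity no segment is degenerate, and consecutive segments are perpendicular. The lattice points of a route, other than its first port, are of four kinds:
\begin{itemize}
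\item the point $(X,Y+1,0)$;
\item the columns over $(X,Y+2)$ and $(X',Y')$, whose first two coordinates are even;
\item the run $(\,\cdot\,,Y+3,Z)$, with odd second coordinate and positive even height;
\item the run $(X'+1,\,\cdot\,,Z+1)$, with odd first coordinate and odd height.
\end{itemize}
Points of different kinds are distinct. The points and columns of the first two kinds are private to their ports, and runs of the same kind are disjoint by the choice of $Z$. Intersecting segments must share a lattice point. So the routes are simple and disjoint, and they meet the vertex segments only at their own ports.
\end{proof}

Let $h\ge10$ be an even integer, to be fixed below in terms of $d$. Put
\[
a=4\sqrt{\log\nu},\qquad D=8\lceil8\log\nu\rceil ,
\]
and take $\nu$ so large that $a\ge h$ and $D\ge8(h+1)$. Dilate the drawing by $D$. If $C_0$ is large, we can place $\kappa=\lfloor n/n_0\rfloor^3$ translates of it in $\Lambda$, with all endpoints in $D\Z^3$ and at distance at least $D$ from the boundary and from each other.

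Turn each segment into a \emph{ladder} as follows. Suppose that it is parallel to $e_\alpha$. Extend it by $D/4$ at both ends and translate it by $he_{\alpha-1}$, with indices taken modulo $3$. Its lattice points form the first leg. The second leg is the translate of the first by $r_\alpha=(1,1,1)-e_\alpha$. The \emph{pattern} $\psi$ of the ladder equals $(-1)^{p_\alpha}$ at a site $p$ of the first leg, and $-(-1)^{p_\alpha}$ at a site $p$ of the second.

Let $I$ be the set of ladders and $X$ their union. Then $|I|\le(1+4d)\kappa\nu$, and each ladder has at most $C_dD\sqrt\nu$ sites. Write $i\sim j$ if the segments of the ladders $i$ and $j$ intersect. Other pairs of distinct ladders are at least $D/2$ apart. Up to an even translation and a cyclic permutation of the axes, two ladders with $i\sim j$ consist of the sites
\begin{equation}\label{eq:contact}
(l,\,b,\,h+b)\quad\text{and}\quad(h+b',\,l',\,b'),\qquad b,b'\in\{0,1\},
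\end{equation}
where $l$ and $l'$ range over intervals containing $[-D/4,D/4]$.

We use Ewald's splitting $|x|^{-1}=\vs(x)+\vl(x)$, where
\[
\vs(x)=\frac2{\sqrt\pi}\int_{1/a}^\infty e^{-t^2|x|^2}dt=\frac{\mathrm{erfc}(|x|/a)}{|x|},\qquad
\widehat{\vl}(\xi)=\frac{4\pi}{|\xi|^2}e^{-a^2|\xi|^2/4}\ge0 .
\]
For $\sigma\in\{\pm1\}^X$, let $Q(\sigma)=\sum_{p\ne q}\sigma_p\sigma_q/|p-q|$. Define $Q^{\mathrm s}$ in the same way with the kernel $\vs$, also for configurations on a single ladder. Then
\begin{equation}\label{eq:ewald}
Q(\sigma)=Q^{\mathrm s}(\sigma)+\langle\sigma,\vl\sigma\rangle-\vl(0)|X| .
\end{equation}

\subsection{One ladder}

Let $\sigma^0_l,\sigma^1_l$ be the signs on the $l$th rung of a ladder, and let $\chi_l=\sigma_l^0+\sigma_l^1\in\{0,\pm2\}$ be the charge of the rung. Define
\[
\cX(\sigma)=Q^{\mathrm s}(\sigma)-Q^{\mathrm s}(\psi),\qquad
\cE(\chi)=\sum_{l,l'}g(l-l')\chi_l\chi_{l'},\qquad g(r)=\vs\bigl(\sqrt{r^2+2}\bigr).
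\]
With Fourier transforms taken on $\R$,
\[
\cE(\chi)=\frac1{2\pi}\int_\R\hat g\,|\hat\chi|^2,\qquad
\hat g(\xi)=2\int_{1/a}^\infty e^{-2t^2-\xi^2/4t^2}\,\frac{dt}t .
\]
Restricting to $1\le t/\sqrt{1+|\xi|}\le2$, or to $h^{-1/2}\le t\le1$, gives
\begin{equation}\label{eq:ghat}
\hat g(\xi)\ge ce^{-9|\xi|}\ \text{ for all }\xi,\qquad \hat g(\xi)\ge c\log h\ \text{ for }|\xi|\le h^{-1/2}.
\end{equation}
In particular, $\cE(\chi)\ge c\|\chi\|_2^2\ge c\|\chi\|_1$. The next proof uses the convexity mechanism behind Hubbard's generalized Wigner lattices \cite{Hubbard}.

\begin{lemma}\label{lem:rigid}
We have $\cX(\sigma)\ge\cE(\chi)$. Moreover, $\cX(\sigma)\ge c$ unless $\sigma=\pm\psi$.
\end{lemma}
\begin{proof}
Put $f(r)=\vs(r)-g(r)$ for $r>0$. Up to a constant independent of $\sigma$,
\[
Q^{\mathrm s}(\sigma)=\cE(\chi)+\sum_{b=0,1}\ \sum_{l\ne l'}f(|l-l'|)\,\sigma^b_l\sigma^b_{l'} .
\]
The function $\omega(t)=(1-e^{-2t^2})\mathbf 1_{t\ge1/a}$ is nondecreasing, and
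\[
f(r)=\frac2{\sqrt\pi}\int_0^\infty\omega(t)e^{-t^2r^2}dt=\int\frac{\mathrm{erfc}(tr)}r\,d\omega(t).
\]
Each function $r\mapsto\mathrm{erfc}(tr)/r$ is strictly convex. So $c_m:=f(m-1)-2f(m)+f(m+1)\ge0$ for $m\ge2$. The part $t>1$ of the integral does not depend on $a$, so $c_2\ge c$.

For integers $r\ge1$ we have $f(r)=\sum_{m\ge2}c_m(m-r)_+$. The number $(m-|l-l'|)_+$ counts the intervals of $m$ integers that contain both $l$ and $l'$. The contribution of leg $b$ is therefore, up to a constant,
\[
\sum_{m\ge2}c_m\sum_{|\mathcal I|=m}\Bigl(\sum_{l\in\mathcal I}\sigma^b_l\Bigr)^2 ,
\]
where $\mathcal I$ ranges over intervals and $\sigma^b$ is extended by zero. An alternating leg minimizes every square, and any other leg pays at least $4c_2$ more. The pattern $\psi$ has alternating legs and $\chi=0$, which gives the first claim. If both legs alternate and $\sigma\ne\pm\psi$, then $\chi\ne0$, so $\cE(\chi)\ge c$.
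\end{proof}

\subsection{Two ladders}

We first show that a neighboring ladder is too weak to break the pattern.

\begin{lemma}\label{lem:contact}
For arbitrary configurations $\sigma,\sigma'$ on two ladders with $i\sim j$,
\[
|\langle\sigma,\vs\sigma'\rangle|\le\frac C{\log h}\bigl(1+\cX(\sigma)+\cX(\sigma')\bigr).
\]
\end{lemma}
\begin{proof}
Let $P_l$ and $P'_{l'}$ be the sites of the two first legs. By \eqref{eq:contact} we may index them so that $|P_l-P'_{l'}|^2=l^2+l'^2+h^2$. Split $\sigma$ into charges and dipoles,
\[
\sigma=\sum_l\chi_l\,\delta_{P_l}+\sum_l\sigma^1_l\,(\delta_{P_l+r_\alpha}-\delta_{P_l}),
\]
and split $\sigma'$ in the same way. Differentiating under the integral gives $|\nabla\vs|\le C|x|^{-2}$ and $|\nabla^2\vs|\le C|x|^{-3}$, uniformly in $a$. So the dipole--dipole term is at most $C\sum_{l,l'}(l^2+l'^2+h^2)^{-3/2}\le C/h$. The two mixed terms are at most $C(\|\chi\|_1+\|\chi'\|_1)/h$, which is controlled by Lemma~\ref{lem:rigid}.

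For the charge--charge term, consider $\vs(\sqrt{l^2+l'^2+h^2})$ as a function of $(l,l')\in\R^2$. It is a positive mixture of Gaussians. Its Fourier transform is therefore nonnegative, and at most its value at $a=\infty$. That value is $2\pi e^{-h\eta}/\eta$, where $\eta=(\xi^2+\xi'^2)^{1/2}\ge(|\xi|+|\xi'|)/2$. By Hilbert's inequality, the term is at most
\begin{multline*}
C\iint\frac{e^{-h(|\xi|+|\xi'|)/2}}{|\xi|+|\xi'|}\,|\hat\chi(\xi)||\hat\chi'(\xi')|\,d\xi\,d\xi'\\
\le C\Bigl(\int e^{-h|\xi|}|\hat\chi|^2\Bigr)^{1/2}\Bigl(\int e^{-h|\xi|}|\hat\chi'|^2\Bigr)^{1/2}.
\end{multline*}
The two estimates in \eqref{eq:ghat} give $e^{-h|\xi|}\le C\hat g(\xi)/\log h$ for all $\xi$. So the term is at most $C(\cE(\chi)+\cE(\chi'))/\log h$, and Lemma~\ref{lem:rigid} finishes the proof.
\end{proof}

For a configuration $\sigma$ on $X$, write $\sigma_i$ for its restriction to ladder $i$. Mark a site $p_i$ of this ladder at which $\psi_i=1$, and let $\tau_i$ be the value of $\sigma$ at $p_i$. For $i\sim j$ we claim that
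\begin{equation}\label{eq:pair}
\langle\sigma_i,\vs\sigma_j\rangle\ge\tau_i\tau_j\langle\psi_i,\vs\psi_j\rangle-\frac{C_1}{\log h}\bigl(\cX(\sigma_i)+\cX(\sigma_j)\bigr),
\end{equation}
with an absolute constant $C_1$. If $\sigma_i=\pm\psi_i$ and $\sigma_j=\pm\psi_j$, this is an equality. Otherwise $\cX(\sigma_i)+\cX(\sigma_j)\ge c$, and we apply Lemma~\ref{lem:contact} to both inner products. We now fix $h$ so that $2dC_1\le\log h$.

From here on, $o(1)$ refers to $\nu\to\infty$ with $d$ fixed, uniformly in $G$ and $n$. Our choices of $a$ and $D$ give
\begin{equation}\label{eq:tail}
\sum_{x\in\Z^3,\ |x|\ge D/8}\vs(x)\le Ca^3e^{-D^2/128a^2}\le Ca^3\nu^{-2}.
\end{equation}
This is $o(1)$ even after multiplication by the number of sites in a ladder.

Next we compute the coupling between two patterns. Let $\theta(t)=\sum_{l\in\Z}(-1)^le^{-t^2l^2}$. By \eqref{eq:tail}, letting $l,l'$ range over $\Z$ in \eqref{eq:contact} changes the coupling by $o(1)$. Since $h$ is even,
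\[
\sum_{l,l'\in\Z}(-1)^{l+b}(-1)^{l'+b'}e^{-t^2[(l-h-b')^2+(l'-b)^2]}=\theta(t)^2 .
\]
Hence, for every pair $i\sim j$,
\begin{equation}\label{eq:K}
\langle\psi_i,\vs\psi_j\rangle=K+o(1),\qquad
K=\frac2{\sqrt\pi}\sum_{b,b'}\int_{1/a}^\infty\theta(t)^2e^{-t^2(h+b-b')^2}dt .
\end{equation}
The part $t\ge1$ of the integral bounds $K$ below by a positive constant depending only on $h$.

\subsection{All ladders}

The long-range kernel is positive definite, so it can be dropped in a lower bound. For the upper bound we need it to be small on superpositions of patterns, however many ladders there are.

\begin{lemma}\label{lem:long}
If $\sigma=\sum_i\tau_i\psi_i$ with $\tau\in\R^I$, then $0\le\langle\sigma,\vl\sigma\rangle\le o(1)\,\|\tau\|_2^2$.
\end{lemma}
\begin{proof}
Summing a geometric series, a ladder parallel to $e_\alpha$ has
\[
\hat\psi(\xi)=\frac{1-e^{-\mathrm i\xi\cdot r_\alpha}}{1+e^{-\mathrm i\xi_\alpha}}\,\bigl(\pm e^{-\mathrm i\xi\cdot P}\pm e^{-\mathrm i\xi\cdot P'}\bigr),
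\]
where $P$ is the first site of its first leg and $P'$ is the site following the last. So for $|\xi|\le1$ we have $|\hat\sigma(\xi)|\le C|\xi|\sum_\alpha|\hat m_\alpha(\xi)|$. Here $m_\alpha$ places masses $\pm\tau_i$ at the points $P,P'$ of the ladders parallel to $e_\alpha$. These points are at least $a$ apart. The frequencies $|\xi|\le1$ therefore contribute at most
\[
C\sum_\alpha\int|\hat m_\alpha|^2e^{-a^2|\xi|^2/4}d\xi
=C'a^{-3}\sum_\alpha\sum_{P,\tilde P}m_\alpha(P)m_\alpha(\tilde P)e^{-|P-\tilde P|^2/a^2}\le C''a^{-3}\|\tau\|_2^2 .
\]
By periodicity of $\hat\sigma$ and Parseval's identity, the frequencies $|\xi|>1$ contribute at most $Ce^{-a^2/8}\|\sigma\|_2^2\le C_d\,\nu^{-2}D\sqrt\nu\,\|\tau\|_2^2$.
\end{proof}

\emph{Proof of Proposition~\ref{prop:sim}.}
Let $Q_0=\sum_iQ^{\mathrm s}(\psi_i)-\vl(0)|X|$. For arbitrary $\sigma\in\{\pm1\}^X$, drop the long-range form in \eqref{eq:ewald}, and apply \eqref{eq:pair}, \eqref{eq:tail} and \eqref{eq:K}. Each ladder has at most $d$ neighbors, so by the choice of $h$ the losses in \eqref{eq:pair} are absorbed by $\sum_i\cX(\sigma_i)$. We obtain
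\begin{equation}\label{eq:Qlow}
Q(\sigma)\ge Q_0+2K\sum_{i\sim j}\tau_i\tau_j-o(1)|I| ,
\end{equation}
where the sum is over unordered pairs. If $\sigma=\sum_i\tau_i\psi_i$ with $\tau\in\{\pm1\}^I$, then \eqref{eq:ewald}, \eqref{eq:tail}, \eqref{eq:K} and Lemma~\ref{lem:long} give
\begin{equation}\label{eq:Qeq}
Q(\sigma)=Q_0+2K\sum_{i\sim j}\tau_i\tau_j+\tau^\top R\,\tau ,
\end{equation}
for a fixed symmetric matrix $R$ of operator norm $o(1)$.

Along a path of nine edges, signs $\tau_0,\dots,\tau_9$ satisfy
\begin{equation}\label{eq:path}
\sum_{l=0}^8\tau_l\tau_{l+1}\ge\tau_0\tau_9-8 .
\end{equation}
Indeed, if $\tau_0\tau_9=1$, the nine terms cannot all be $-1$. Equality holds when $\tau_l=(-1)^l\tau_0$ for $l\le8$.

For $x\in[0,1]^\nu$, give the ladder of vertex $i$ the amplitude $\tau=2x_i-1$ in every copy. Give the $l$th ladder of each route leaving $i$ the amplitude $(-1)^l(2x_i-1)$. Let $\varrho(x)$ be $\frac12(1+\sum_j\tau_j\psi_j)$ on $X$ and zero elsewhere. Each rung then carries total density one, which proves (a).

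For a configuration $s$ vanishing off $X$, put $\sigma=2s-1$ on $X$. Then $\cC(s)-Q(\sigma)/4$ is affine in $s$. Let $y^{(1)},\dots,y^{(\kappa)}\in\{0,1\}^\nu$ be the occupations of the marked sites of the vertex ladders in the $\kappa$ copies. Apply \eqref{eq:Qlow} and \eqref{eq:path}, and expand the products $(2y_i-1)(2y_j-1)$. This gives an affine function $A_0$ such that
\[
\cC(s)\ge A_0(s)+2K\sum_{m=1}^\kappa e_G(y^{(m)})-o(1)\kappa\nu .
\]
A measure with density $\varrho(x)$ is carried by such configurations, and under it each $y^{(m)}$ has mean $x$. So (b) holds for large $\nu$, with $A=A_0\circ\varrho$ and $\Gamma=2K\kappa$. Note that $\kappa\ge L/(8n_0^3)$.

For $x\in\{0,1\}^\nu$ and $s=\varrho(x)$, equality holds in \eqref{eq:path}. So \eqref{eq:Qeq} gives
\[
\cC(\varrho(x))=A(x)+\Gamma e_G(x)+\tfrac14\tau^\top R\,\tau .
\]
The function $\|R\|\,|I|-\tau^\top R\,\tau=\tau^\top(\|R\|\,\mathrm{Id}-R)\tau$ is a sum of squares of affine functions of $x$. This proves (c) for large $\nu$. \hfill$\Box$

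\section{Lower bounds}\label{sec:lower}

We apply Proposition~\ref{prop:sim}, always with $\delta=1/200$, to the conflict graph \cite{FGLSS} of a linear system.

Consider $m$ equations modulo $2$, each in three variables, with right-hand side $\mathbf b$. The conflict graph $G$ has $\nu=8m$ vertices, one for each equation and each assignment to its three variables. Two vertices are adjacent if they give different values to some variable. The graph does not depend on $\mathbf b$. Its degrees are bounded if each equation shares variables with boundedly many others.

Let $\omega^{\mathbf b}\in\{0,1\}^\nu$ indicate the vertices that satisfy their equation. For an assignment $z$, let $x(z)$ indicate the vertices that agree with $z$. Then $e_G(x(z))=0$, and $\omega^{\mathbf b}\cdot x(z)$ is the number of equations satisfied by $z$. Let $\mathrm{opt}(\mathbf b)$ be the maximum of this number.

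Every independent set of $G$ agrees with some assignment, and any set of vertices becomes independent when one endpoint of each of its edges is deleted. So $\omega^{\mathbf b}\cdot y\le\mathrm{opt}(\mathbf b)+e_G(y)$ for $y\in\{0,1\}^\nu$. Taking expectations,
\begin{equation}\label{eq:conflict}
E_G[x]\ge\omega^{\mathbf b}\cdot x-\mathrm{opt}(\mathbf b).
\end{equation}
In both applications below, $m$ lies between two constant multiples of $k$. The hypothesis $n\ge n_0$ then follows from $n\ge C\sqrt k\log k$, and
\begin{equation}\label{eq:scale}
\Gamma m\ge\frac{\gamma Lm}{n_0^3}\ge\frac{cL}{\sqrt k\,(\log k)^3}.
\end{equation}

\subsection{Lasserre hierarchy}

We use the following result of Grigoriev \cite{Grigoriev} and Schoenebeck \cite{Schoenebeck}. There are constants $C_2,c_2>0$ such that a random system of $C_2m_0$ equations in $m_0$ variables, with three variables per equation, has two properties with probability tending to one. No assignment satisfies more than $60\%$ of the equations. Yet there is a pseudoexpectation of degree at least $c_2m_0$ under which the indicator of each equation has mean one.

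In such a system, an equation shares variables with at most $9C_2$ others on average. Delete the equations that share variables with more than $900C_2$ others. By Markov's inequality, applied twice, this removes at most a tenth of them with probability at least $0.9$. So for all large $m_0$ there is a system of $m$ equations, with $m$ comparable to $m_0$, whose conflict graph has bounded degrees, which has $\mathrm{opt}(\mathbf b)\le2m/3$, and which admits a pseudoexpectation as above.

\begin{theorem}\label{thm:lasserre}
For all $k\ge2$ and $n\ge C\sqrt k\log k$, there is $\rho\in[0,1]^\Lambda$, with $\sum_p\rho_p$ an integer, such that
\[
\Esce[\rho]-E^{(k)}[\rho]\ \ge\ \Esce[\rho]-E^{\mathrm{las}}_k[\rho]\ \ge\ \frac{cL}{\sqrt k\,(\log k)^3}.
\]
\end{theorem}
\begin{proof}
Take $m_0$ to be a large constant multiple of $k$, so that the pseudoexpectation $\pE$ has degree at least $6k$ and $\nu\ge\nu_0$. Put $\bar x=\pE x(z)\in[0,1]^\nu$ and $\rho=\varrho(\bar x)$. By Proposition~\ref{prop:sim}(a), each coordinate of $\varrho(x(z))$ is a $\{0,1\}$-valued function of three variables. So $f\mapsto\pE f(\varrho(x(z)))$ is a pseudoexpectation of degree $2k$ on $\{0,1\}^\Lambda$ with density $\rho$. Since $e_G(x(z))=0$, part (c) gives
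\[
E_k^{\mathrm{las}}[\rho]\le A(\bar x)+\Gamma\delta\nu .
\]
On the other hand, $\omega^{\mathbf b}\cdot\bar x=m$. Part (b) and \eqref{eq:conflict} give
\[
\Esce[\rho]\ge A(\bar x)+\Gamma(m/3-\delta\nu).
\]
Since $2\delta\nu=0.08\,m$, the difference is at least $\Gamma m/4$. Now use \eqref{eq:scale}.
\end{proof}

Theorems~\ref{thm:upper} and \ref{thm:lasserre} together prove \eqref{eq:main}.

\subsection{Arbitrary semidefinite programs}

Our input here is \cite[Main Theorem 3(i)]{PP}, with the guarantees $(5/6,2/3)$, which reads as follows. There are constants $d_1,c_3>0$ such that, for all large multiples $m$ of $d_1$, there is a system of $m$ left-hand sides, with three variables each and $d_1$ occurrences of each variable, having the following property. Suppose that we are given a set $\mathcal P$ defined by a linear matrix inequality of order $r'$, a point $P_z\in\mathcal P$ for each assignment $z$, and an affine function $\mathcal L_{\mathbf b}$ for each right-hand side $\mathbf b$, such that:
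\begin{enumerate}
\item[(i)] $\mathcal L_{\mathbf b}(P_z)$ is the number of equations satisfied by $z$;
\item[(ii)] $\mathcal L_{\mathbf b}\le5m/6$ on $\mathcal P$ whenever $\mathrm{opt}(\mathbf b)\le2m/3$.
\end{enumerate}
Then $r'\ge e^{c_3m}$. It matters for us that the left-hand sides are fixed, so that one layout serves all instances.

\begin{theorem}\label{thm:sdp}
For all $k\ge2$ and $n\ge C\sqrt k\log k$, every semidefinite approximation \eqref{eq:general} of size at most $e^k$ has error per site at least $ck^{-1/2}(\log k)^{-3}$.
\end{theorem}
\begin{proof}
Take $m$ to be a large constant multiple of $k$, so that $e^{c_3m}>e^k+16m+1$ and $\nu\ge\nu_0$. Apply Proposition~\ref{prop:sim} to the conflict graph of the system above. Define $\ve$ by $\ve L=\Gamma m/36$, and suppose that $F$ has size at most $e^k$ and error per site at most $\ve$. Let $\mathcal P$ consist of the pairs $(y,x)$ with
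\[
\mathcal A(y)\succeq0,\qquad x\in[0,1]^\nu,\qquad\mathsf r(y)=\varrho(x),\qquad\mathsf t(y)\le A(x)+\Gamma\delta\nu+2\ve L ,
\]
and put $\mathcal L_{\mathbf b}(y,x)=\omega^{\mathbf b}\cdot x$. The set $\mathcal P$ is defined by a linear matrix inequality of order at most $e^k+16m+1$.

Part (c) of Proposition~\ref{prop:sim}, applied to the point mass at $x(z)$, gives $\Esce[\varrho(x(z))]\le A(x(z))+\Gamma\delta\nu$. Hence $\mathcal P$ contains a point $P_z=(y,x(z))$, and (i) holds.

Every $(y,x)\in\mathcal P$ satisfies $\Esce[\varrho(x)]\le\mathsf t(y)+\ve L$. Part (b) and \eqref{eq:conflict} then give
\[
\omega^{\mathbf b}\cdot x\le\mathrm{opt}(\mathbf b)+2\delta\nu+3\ve L/\Gamma\le\mathrm{opt}(\mathbf b)+m/6 .
\]
So (ii) holds, which contradicts the choice of $m$. The error per site therefore exceeds $\ve$, and \eqref{eq:scale} completes the proof.
\end{proof}

\begin{corollary}\label{cor:poly}
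Fix $\alpha\ge3$. For large $n$, the least error per site among semidefinite approximations of size at most $L^\alpha$ lies between
\[
\frac{c_\alpha}{\sqrt{\log L}\,(\log\log L)^{3}}\qquad\text{and}\qquad\frac{C(\log\log L)^{3/2}}{\sqrt{\log L}} .
\]
\end{corollary}
\begin{proof}
Take $k=\lceil\alpha\log L\rceil$ in Theorem~\ref{thm:sdp} and $k=\lfloor\log_2L\rfloor$ in Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Kohn--Sham SCE energy}

Consider the Hamiltonian
\[
\hat H=\sum_{p,q}t_{pq}\hat a_p^\dagger\hat a_q+\sum_pw_p\hat n_p+U\sum_{p\ne q}\frac{\hat n_p\hat n_q}{|p-q|},
\]
where $U>0$ and $t$ is Hermitian with $\|t\|\le1$. As in \cite{KLLY}, let $E_0$ be its least expectation over normalized states with mean particle number $N$. Let $T[\rho]$ be the least expectation of the hopping term over states with density $\rho$, and put
\[
E_{\mathrm{KS}}=\inf\Bigl\{w\cdot\rho+T[\rho]+U\Esce[\rho]\ :\ \rho\in[0,1]^\Lambda,\ \sum_p\rho_p=N\Bigr\}.
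\]
Define $E_{\mathrm{KS}}^{(k)}$ in the same way, with $E^{(k)}$ in place of $\Esce$.

\begin{corollary}\label{cor:ks}
Let $k\ge2$. For all $w$ and $N$,
\[
0\le E_0-E_{\mathrm{KS}}\le2L,\qquad 0\le E_{\mathrm{KS}}-E_{\mathrm{KS}}^{(k)}\le CUL\,\frac{(\log k)^{3/2}}{\sqrt k}.
\]
If $n\ge C\sqrt k\log k$, there are a potential $w$ and an integer $N$ for which
\[
E_{\mathrm{KS}}-E_{\mathrm{KS}}^{(k)}\ge\frac{cUL}{\sqrt k\,(\log k)^3}-2L .
\]
\end{corollary}
\begin{proof}
The hopping term has norm at most $L$. The inequality $E_0\ge E_{\mathrm{KS}}$ follows by bounding the hopping and interaction terms separately. If $\mu$ is optimal in \eqref{eq:sce}, the state with amplitudes $\sqrt{\mu(s)}$ has energy at most $w\cdot\rho+T[\rho]+U\Esce[\rho]+2L$. This proves the first estimate, and the second is Theorem~\ref{thm:upper}.

For the last one, take $\rho^\star$ from Theorem~\ref{thm:lasserre} and an optimal $w^\star$ in \eqref{eq:dual} at $\rho^\star$. Put $N=\sum_p\rho^\star_p$ and $w=Uw^\star$. Then $\rho^\star$ minimizes $w\cdot\rho+U\Esce[\rho]$, so
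\[
E_{\mathrm{KS}}\ge w\cdot\rho^\star+U\Esce[\rho^\star]-L,\qquad E_{\mathrm{KS}}^{(k)}\le w\cdot\rho^\star+UE^{(k)}[\rho^\star]+L .
\]
Subtract these inequalities.
\end{proof}

Thus, on large cubes and uniformly in the external potential, an error of order $L$ due to relaxation requires marginals on $k\approx U^2$ sites, and that many suffice, up to logarithmic factors.

\section{Conclusion}\label{sec:conclusion}

For the Coulomb interaction on cubes in $\Z^3$, the marginal relaxations of \cite{KLLY} converge with exponent $1/2$ in the worst case, uniformly in the volume. Neither the Lasserre hierarchy nor any other semidefinite approximation of the form \eqref{eq:general} improves this exponent in the sense of Theorems~\ref{thm:lasserre} and \ref{thm:sdp}. The exponent comes from cross sections. A cube of side $\ell$ can carry about $\ell^2$ bits from one half to the other, and after screening it is enough to know the joint law of about $\ell^2$ sites at a time.

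Several questions remain. The two sides of \eqref{eq:main} differ by a factor $(\log k)^{9/2}$, and we have not tried to make the constants practical. Our hard densities are highly inhomogeneous, and the rate for a constant or slowly varying density may be better. Our results also do not cover the finite-range models in one and two dimensions on which the relaxations were tested in \cite{KLLY}. For a planar lattice with interaction $1/|x|$, counting cross sections suggests the exponent $1$, but both the screening estimate and the layout would have to be redone.

\end{document}
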